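\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{Prop}{Proposition}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}

\newcommand{\Lyap}{\mathcal{L}_{\beta}}
\newcommand{\Ene}{\mathcal{E}_{f}}
\newcommand{\Mass}{\mathcal{M}_{\beta}}
\newcommand{\Div}{\nabla\cdot}
\newcommand{\dx}{\,dx}
\newcommand{\Int}{\int_{\Omega}}

\begin{document}

\title[Congested transport from two pointwise inequalities]
{Congested transport and the Dynamic Monge-Kantorovich functional:
a proof by two pointwise inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Facca, Cardin and Putti introduced a transport model in which a
conductivity grows as the power $\beta$ of the flux that it carries.
Their main theorem states that, for $0<\beta<1$, the minimum of the
associated Lyapunov-candidate functional equals a congested transport
cost, and that the only minimizer is $|\nabla u_p|^{p-2}$, where $u_p$
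solves a $p$-Poisson equation. We derive the whole statement from two
pointwise inequalities, with no duality or minimax theorem and no
weighted function space. As a by-product, the defect in the first
inequality is used to show that the conductivity converges to the
minimizer along every regular solution that exists for all times.
\end{abstract}

\keywords{Congested transport, $p$-Laplacian, Dynamic Monge-Kantorovich
model, Young inequality}
\subjclass[2020]{49K20, 49Q22, 35J92}

\maketitle

\section{Introduction}

This paper gives a short proof of the main theorem of Facca, Cardin and
Putti~\cite{FCP} on the extended Dynamic Monge-Kantorovich (DMK) model.
We begin with the model. Let $\Omega\subset\mathbb{R}^d$ be a bounded
connected open set with Lipschitz boundary. Let $f=f^+-f^-$, where
$f^\pm\in L^2(\Omega)$ are non-negative and have the same integral. For
a given $\beta>0$, a conductivity $\mu(t)\ge0$ and a potential $u(t)$
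evolve according to
\begin{subequations}\label{eq:dmk}
\begin{align}
 &-\Div(\mu(t)\nabla u(t))=f, \label{eq:ell}\\
 &\mu'(t)=\big(\mu(t)|\nabla u(t)|\big)^{\beta}-\mu(t), \label{eq:dyn}\\
 &\mu(0)=\mu_0>0,
\end{align}
\end{subequations}
with no flux through $\partial\Omega$. The case $\beta=1$ goes back
to~\cite{FCP18}. The Lyapunov-candidate functional of the system is
$\Lyap=\Ene+\Mass$, with
\begin{equation}\label{eq:lyap}
 \Ene(\mu)=\frac12\Int\mu|\nabla u|^2\dx,\qquad
 \Mass(\mu)=\frac1{2r}\Int\mu^{r}\dx,\qquad r=\frac{2-\beta}{\beta}.
\end{equation}
Here $u$ solves~\eqref{eq:ell} with conductivity $\mu$, and $\mu^r/r$
stands for $\ln\mu$ when $\beta=2$.

For $0<\beta<1$ put $q=2-\beta$ and $p=q/(1-\beta)$. The main theorem
of~\cite{FCP}, Proposition~2 there, asserts that the infimum of $\Lyap$
is the value of the Congested Transport Problem (CTP)
\[
 \inf\left\{\Int\frac{|v|^q}{q}\dx\ :\ \Div v=f\right\},
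\]
and that it is attained only at $\mu^*=|\nabla u_p|^{p-2}$, where
\begin{equation}\label{eq:plap}
 -\Div\big(|\nabla u_p|^{p-2}\nabla u_p\big)=f .
\end{equation}

The proof in~\cite{FCP} passes from conductivities to fluxes. A
degenerate conductivity does not come with a flux, so a duality theorem
of Bouchitt\'e, Buttazzo and Seppecher~\cite{BBS} is invoked to supply
one. Young's inequality then compares $\Lyap$ with the CTP, and a second
duality theorem~\cite{ET} solves the CTP in terms of $u_p$. Finally,
$\Ene(\mu^*)$ is computed by a two-sided estimate, and uniqueness is
deduced from strict convexity.

We go in the opposite direction, where the passage is explicit. To a
flux $v$ we assign the conductivity $|v|^\beta$, which is the growth
term in~\eqref{eq:dyn}. The proof consists of the two inequalities
\begin{equation}\label{eq:two}
 \Int\frac{|\nabla u_p|^p}{q}\dx\le\Lyap(\mu),
 \qquad
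 \Lyap\big(|v|^\beta\big)\le\Int\frac{|v|^q}{q}\dx .
\end{equation}
The first comes from Young's inequality, whose equality case gives
uniqueness. The second comes from $2ab\le a^2+b^2$. For $\mu=|v|^\beta$
they form a chain, and its ends coincide when $v$ is the flux of $u_p$.

Closely related statements are known in optimal design. Buttazzo, Gelli
and Lu\v{c}i\'c~\cite{BGL} and Buttazzo, Casado-D\'iaz and
Maestre~\cite{BCM} treat general convex costs of the conductivity by
means of a minimax theorem. Bo{\l}botowski, Czarnecki and
Lewi\'nski~\cite{BCL} treat power costs in elasticity by convex duality.
Gradient flows of conductivity energies, and their link with the
$p$-Laplacian, are studied by Haskovec, Markowich and
Zampini~\cite{HMZ,HMZ2}.

The closest argument, and the simplest earlier one that we know, is due
to Buttazzo, Oudet and Velichkov~\cite[Proposition~3.1]{BOV}. It
concerns a non-degenerate Dirichlet problem with a norm constraint on
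the conductivity, and the first inequality in~\eqref{eq:two} is the
penalized form of its first step. It goes on to evaluate the energy at
the candidate optimum. Carried over to our setting, it would identify
$\mu^*$, and a further argument, the duality between~\eqref{eq:plap} and
the CTP, would still be needed. The relation $\mu=|v|^\beta$ is also
known, as the best conductivity for a prescribed flux;
see~\cite{BM,BHMR} and~\cite[Lemma~2.1]{BCL}. Our contribution is to
chain the two ideas as in~\eqref{eq:two}, so that the second inequality
replaces both the evaluation of the energy and the CTP duality.

Lastly, we apply the proof to the long-time convergence conjectured
in~\cite{FCP}. For this we adapt the relative entropy method used for
finite-dimensional dynamics with $\beta=1$ by Straszak and
Vishnoi~\cite{SV} and Bonifaci~\cite{Bon}, among others. A reader
interested only in the main theorem needs only Section~\ref{sec:min}.

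\section{The Lyapunov-candidate functional and its minimum}

Global existence for~\eqref{eq:dmk} is assumed in~\cite{FCP}, and we do
not prove it. We call a solution on $[0,T[$ \emph{regular} if
$\mu\in C^1([0,T[;L^\infty(\Omega))$, $u\in C([0,T[;H^1(\Omega))$ and
$\operatorname{ess\,inf}\mu_0>0$, with~\eqref{eq:ell} tested against
$H^1(\Omega)$. Then~\eqref{eq:dyn} gives $\mu(t)\ge e^{-t}\mu_0$, and
the identity $(\mu|\nabla u|)^\beta=\mu'+\mu$ shows that $\nabla u(t)$
is bounded. The reason for minimizing $\Lyap$ is the following decay
property~\cite[Proposition~1]{FCP}, which we prove for completeness.

\begin{Prop}\label{prop:decay}
Let $\beta>0$. Along a regular solution of~\eqref{eq:dmk},
\[
 \frac{d}{dt}\Lyap(\mu(t))=-\frac12\Int\mu^\beta
 \big(|\nabla u|^\beta-\mu^{1-\beta}\big)
 \big(|\nabla u|^2-\mu^{2(1-\beta)/\beta}\big)\dx ,
\]
and this quantity is negative unless $\mu'(t)=0$.
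\end{Prop}

\begin{proof}
Test~\eqref{eq:ell} at times $s$ and $t$ with $u(s)$ and $u(t)$. This
gives
\begin{align*}
 \Ene(\mu(s))-\Ene(\mu(t))&=\frac12\Int f\,\big(u(s)-u(t)\big)\dx\\
 &=-\frac12\Int\big(\mu(s)-\mu(t)\big)\nabla u(s)\cdot\nabla u(t)\dx .
\end{align*}
Divide by $s-t$, let $s\to t$, and add the derivative of $\Mass$. The
result is $-\frac12\Int\mu'(|\nabla u|^2-\mu^{r-1})\dx$, which
by~\eqref{eq:dyn} is the stated formula. Both parentheses in that
formula have the sign of $|\nabla u|-\mu^{(1-\beta)/\beta}$, and so does
$\mu'$.
\end{proof}

\subsection{Case $0<\beta<1$: the minimizer}\label{sec:min}

The exponents $q=2-\beta$, $p=q/(1-\beta)$ and $r=q/\beta$ satisfy
\[
 \frac1p+\frac1q=1,\qquad \frac1r+\frac2p=1,\qquad
 \frac12+\frac1{2r}=\frac1q,\qquad \frac pr=(p-1)\beta=p-2 .
\]
For $v\in[L^q(\Omega)]^d$, the constraint $\Div v=f$ includes the
no-flux condition. It means that
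\begin{equation}\label{eq:div}
 \Int f\varphi\dx=-\Int v\cdot\nabla\varphi\dx
 \qquad\text{for all }\varphi\in W^{1,p}(\Omega),
\end{equation}
and we then call $v$ \emph{admissible}. Let $L^r_+(\Omega)$ be the cone
of non-negative elements of $L^r(\Omega)$. For $\mu$ in this cone,
\eqref{eq:ell} may have no solution, and the energy is understood, as
in~\cite{FCP}, as
\begin{equation}\label{eq:energy}
 \Ene(\mu)=\sup_{\varphi\in W^{1,p}(\Omega)}
 \Int\Big(f\varphi-\frac12\mu|\nabla\varphi|^2\Big)\dx .
\end{equation}
The other expressions for $\Ene$ used in~\cite{FCP} are covered by
Remark~\ref{rem:def}.

We recall why $u_p$ is well defined. On the reflexive space of zero-mean
functions in $W^{1,p}(\Omega)$, the functional
$\Int(|\nabla\varphi|^p/p-f\varphi)\dx$ is differentiable and strictly
convex, and it is coercive by Poincar\'e's inequality. It therefore has
exactly one critical point $u_p$, its minimizer. Since $\Int f\dx=0$,
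being critical means that
\[
 v^*:=-|\nabla u_p|^{p-2}\nabla u_p
\]
is admissible, which is the weak form of~\eqref{eq:plap}.

\begin{Prop}[{\cite[Proposition~2]{FCP}}]\label{prop:main}
Let $0<\beta<1$. Then
\[
 \min_{\mu\in L^r_+(\Omega)}\Lyap(\mu)
 =\min_{v\in[L^q(\Omega)]^d}\left\{\Int\frac{|v|^q}{q}\dx\ :\
 \Div v=f\right\},
\]
and the only minimizer of $\Lyap$ in $L^r_+(\Omega)$ is
$\mu^*=|\nabla u_p|^{p-2}$.
\end{Prop}

\begin{proof}
Put $P=\Int|\nabla u_p|^p\dx$. Testing~\eqref{eq:plap} with $u_p$ gives
$\Int fu_p\dx=P$.

Let $\mu\in L^r_+(\Omega)$. Young's inequality with exponents $r$ and
$p/2$ reads
\begin{equation}\label{eq:young}
 \mu|\nabla u_p|^2\le\frac{\mu^r}{r}+\frac2p|\nabla u_p|^p ,
\end{equation}
with equality only where $\mu^r=|\nabla u_p|^p$, that is, where
$\mu=\mu^*$. Taking $\varphi=u_p$ in~\eqref{eq:energy}, we get
\begin{equation}\label{eq:lower}
 \Lyap(\mu)\ge P+\frac12\Int\Big(\frac{\mu^r}{r}-\mu|\nabla u_p|^2\Big)\dx
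 \ge P-\frac Pp=\frac Pq ,
\end{equation}
and the second inequality is strict unless $\mu=\mu^*$ a.e.

Let $v$ be admissible. Then $|v|^\beta\in L^r_+(\Omega)$, because
$\beta r=q$. Since $q+\beta=2$,
\[
 -v\cdot\nabla\varphi\le|v|^{q/2}\,|v|^{\beta/2}|\nabla\varphi|
 \le\frac12|v|^q+\frac12|v|^\beta|\nabla\varphi|^2 .
\]
By~\eqref{eq:div} and~\eqref{eq:energy}, this gives
$\Ene(|v|^\beta)\le\frac12\Int|v|^q\dx$. Together
with~\eqref{eq:lower}, it follows that
\begin{equation}\label{eq:chain}
 \frac Pq\le\Lyap\big(|v|^\beta\big)
 \le\Big(\frac12+\frac1{2r}\Big)\Int|v|^q\dx=\Int\frac{|v|^q}{q}\dx .
\end{equation}
For $v=v^*$ we have $|v|^\beta=\mu^*$ and $|v|^q=|\nabla u_p|^p$, so the
two ends of~\eqref{eq:chain} coincide. Hence both minima equal $P/q$,
and they are attained at $\mu^*$ and $v^*$. Every other $\mu$ gives
strict inequality in~\eqref{eq:lower}.
\end{proof}

\begin{Remark}\label{rem:def}
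The result does not depend on the choice of~\eqref{eq:energy} as the
definition. If~\eqref{eq:ell} has a weak solution $u$, the integral
in~\eqref{eq:energy} equals
\begin{equation}\label{eq:square}
 \frac12\Int\mu|\nabla u|^2\dx-\frac12\Int\mu|\nabla u-\nabla\varphi|^2\dx .
\end{equation}
So~\eqref{eq:energy} agrees with~\eqref{eq:lyap} whenever $u$ lies in
$W^{1,p}(\Omega)$ or in its completion for the energy seminorm.
In~\cite{FCP} the energy is also written as
\[
 \widetilde{\mathcal E}_f(\mu)=
 \inf\left\{\frac12\Int\mu|w|^2\dx\ :\ \Div(\mu w)=f\right\},
\]
and the proof applies to it without any duality theorem. Indeed, the
inequality
$-\mu w\cdot\nabla\varphi\le\frac12\mu|w|^2+\frac12\mu|\nabla\varphi|^2$
gives $\widetilde{\mathcal E}_f\ge\Ene$, so~\eqref{eq:lower} persists.
The choice $w=|v|^{-\beta}v$, with $w=0$ where $v=0$, gives
$\widetilde{\mathcal E}_f(|v|^\beta)\le\frac12\Int|v|^q\dx$,
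so~\eqref{eq:chain} persists too.
\end{Remark}

\begin{Remark}
We used $f$ only as a continuous linear functional on $W^{1,p}(\Omega)$
that vanishes on constants. The proof therefore covers the more general
data of~\cite[Remark~1]{FCP}, including point sources when $p>d$.
\end{Remark}

\subsection{Case $0<\beta<1$: long-time behavior}

Conjecture~1 of~\cite{FCP} predicts that $(\mu(t),u(t))$ tends to
$(\mu^*,u_p)$. The proof above measures the distance from this pair. Let
$D(\mu)\ge0$ be the right side of~\eqref{eq:young} minus its left side.
By Sobolev embedding, a function in $H^1(\Omega)$ with gradient in $L^p$
belongs to $W^{1,p}(\Omega)$. This applies to the potential of a regular
solution. Thus~\eqref{eq:square} with $\varphi=u_p$
turns~\eqref{eq:lower} into the identity
\begin{equation}\label{eq:gap}
 \Lyap(\mu(t))-\Lyap(\mu^*)
 =\frac12\Int\mu(t)|\nabla u(t)-\nabla u_p|^2\dx+\frac12\Int D(\mu(t))\dx .
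\end{equation}
To show that the left side tends to zero we use, for admissible $v$, the
relative entropy
\[
 H_v(\mu)=\frac1r\Int\Big(\mu^r-|v|^q+|v|^q\ln\frac{|v|^q}{\mu^r}\Big)\dx\ \ge0 ,
\]
with $0\ln0=0$. It is finite along a regular solution if $|v|^q\ln|v|$
is integrable, for instance if $v\in[L^2(\Omega)]^d$.

\begin{Prop}\label{prop:conv}
Let $0<\beta<1$, and let $(\mu,u)$ be a regular solution
of~\eqref{eq:dmk} on $[0,+\infty[$. For every admissible $v$ with
$|v|^q\ln|v|$ integrable, and every $t>0$,
\begin{equation}\label{eq:rate}
 \Lyap(\mu(t))\le\Int\frac{|v|^q}{q}\dx+\frac{H_v(\mu_0)}{q\,t}.
\end{equation}
Moreover, as $t\to+\infty$,
\[
 \|\mu(t)-\mu^*\|_{L^r(\Omega)}\to0,\qquad
 \Int\mu(t)|\nabla u(t)-\nabla u_p|^2\dx\to0 .
\]
\end{Prop}

\begin{proof}
Write $g=|\nabla u(t)|$ and $\theta=\mu^{\beta-1}g^\beta$, so that
$\mu'/\mu=\theta-1$ and
\[
 \frac{d}{dt}H_v(\mu)=\Int(\mu^r-|v|^q)(\theta-1)\dx .
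\]
Young's inequality gives
\begin{align*}
 \mu^r\theta&=(\mu g^2)^{\beta/2}(\mu^r)^{q/2}
 \le\frac\beta2\mu g^2+\frac q2\mu^r,\\
 q|v|g&=q\,(|v|^q\theta)^{1/q}(\mu g^2)^{1/p}
 \le|v|^q\theta+(q-1)\mu g^2 .
\end{align*}
The first line yields
$\Int\mu^r(\theta-1)\dx\le\beta\Ene(\mu)-q\Mass(\mu)$. Since
$\Int|v|g\dx\ge\Int fu\dx=\Int\mu g^2\dx$ by~\eqref{eq:div}
and~\eqref{eq:ell}, the second yields
$\Int|v|^q\theta\dx\ge2\Ene(\mu)$. Therefore
\[
 \frac{d}{dt}H_v(\mu)\le\Int|v|^q\dx-q\Lyap(\mu).
\]
Integrate over $[0,t]$. As $H_v\ge0$ and $\Lyap(\mu(\cdot))$ is
non-increasing by Proposition~\ref{prop:decay}, we
obtain~\eqref{eq:rate}.

Next we approximate $v^*$ in $L^q$ by admissible fields in $L^2$. Let
$Z_2\subset[L^2(\Omega)]^d$ and $Z_q\subset[L^q(\Omega)]^d$ be the
annihilators of $\nabla H^1(\Omega)$ and $\nabla W^{1,p}(\Omega)$,
respectively, so that $Z_2\subset Z_q$. The admissible fields form the
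set $-\mu_0\nabla u(0)+Z_q$, and $\mu_0\nabla u(0)$ is bounded. It thus
suffices to show that $Z_2$ is dense in $Z_q$. A field in
$[L^p(\Omega)]^d\subset[L^2(\Omega)]^d$ that annihilates $Z_2$ lies in
the closed subspace $\nabla H^1(\Omega)$. It then lies in
$\nabla W^{1,p}(\Omega)$, and so annihilates $Z_q$. Density follows from
the Hahn-Banach theorem.

Letting $t\to+\infty$ and then $v\to v^*$ in~\eqref{eq:rate}, we find
$\limsup_{t\to+\infty}\Lyap(\mu(t))\le P/q=\Lyap(\mu^*)$. So both
integrals in~\eqref{eq:gap} tend to zero. Any sequence of times tending
to infinity then has a subsequence $(t_n)$ along which
$D(\mu(t_n))\to0$ a.e., with an integrable majorant. At almost every
point, $D$ is a strictly convex function of $\mu$ whose only zero is
$\mu^*$, hence $\mu(t_n)\to\mu^*$ a.e. Young's inequality also gives
$\mu^r\le C_\beta\,(D(\mu)+|\nabla u_p|^p)$. By dominated convergence,
$\mu(t_n)\to\mu^*$ in $L^r(\Omega)$. Since the sequence of times was
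arbitrary, the proof is complete.
\end{proof}

\section{Conclusions and discussion}

The theorem of~\cite{FCP} for $0<\beta<1$ follows from two explicit
choices: the test potential $u_p$ for an arbitrary conductivity, and the
conductivity $|v|^\beta$ for an arbitrary flux. Beyond pointwise
inequalities, the only input is the existence of $u_p$, which the
statement itself presupposes. The optimality of $v^*$ for the CTP, an
ingredient of the original proof, is here one of the conclusions.

Proposition~\ref{prop:conv} answers part of the convergence conjecture
of~\cite{FCP}. When $|v^*|^q\ln|v^*|$ is integrable, it also gives the
rate $\Lyap(\mu(t))-\Lyap(\mu^*)=O(1/t)$. It assumes a global regular
solution, and it controls the potential only in the energy weighted by
$\mu(t)$. For $\beta\ge1$ we have $r\le1$, so~\eqref{eq:young} is not
available, and we claim nothing beyond Proposition~\ref{prop:decay}.

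\end{document}
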